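# A Chernoff–Savage theorem for independent component models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model $X=\Lambda Z+\mu$ in fixed dimension, where $Z$ has independent components with finite variances, at most one of them Gaussian. We estimate the unmixing matrix by maximizing its determinant divided by the normal-scores dispersions of the recovered components. No target density, smoothing parameter or whitening is involved. The estimator is root-$n$ consistent throughout the model, without symmetry or density assumptions, and its error satisfies an asymptotic chi-square bound.

If the components have finite Fisher information, the estimator is asymptotically normal. The variance of each entry is then at most the semiparametric bound in which every Fisher information is replaced by the classical Chernoff–Savage efficiency. Among such laws, the estimator is minimax, in Huber's asymptotic-variance sense, over every class defined by lower bounds on the negentropies of the components, or on their Wasserstein distances to the normal law, with at most one bound equal to zero. No other odd, monotone, square-integrable score function makes the construction always consistent.

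## 1. Introduction

In the independent component (IC) model, one observes $n$ independent copies of
$$X=\Lambda Z+\mu, \tag{1.1}$$
where $\Lambda$ is an invertible $p\times p$ matrix and the components of $Z$, the *sources*, are independent. If at most one source is Gaussian, $\Lambda$ is identified up to the order and scale of its columns.

Ilmonen and Paindaveine [11] constructed signed-rank tests and estimators for symmetric sources that are semiparametrically efficient at a chosen target density. Hallin and Mehta [6] treated asymmetric sources. In the simulations of [11], the rank estimators improve on FastICA and FOBI and depend little on the target. This raises the question of what a fixed choice of scores can guarantee at *all* source laws.

For location models, Chernoff and Savage [3] gave the answer. At unit variance, the efficacy of normal scores is never below one, which is the smallest possible Fisher information. That statement has no direct translation to IC models, because a Gaussian target carries no information on rotations. Other targets do not help: we show that, for every target, the cross-information matrix inverted in [11] is singular at some smooth, symmetric, identifiable law. Fixed nonlinearities of the observations suffer from a similar defect; see Mathis and Douglas [17].

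A Chernoff–Savage theorem does hold once the normal scores of each component are paired with the *values* of the others. For standardized sources with finite Fisher informations $\mathcal I_r$, our estimator has asymptotic variances $V_{rs}$ satisfying
$$\frac1{\mathcal I_r-\mathcal I_s^{-1}}\ \le\ V_{rs}\ \le\ \frac1{\kappa_r^2-\kappa_s^{-2}}\ \le\ \frac1{e^{2D_r}-e^{-2D_s}}. \tag{1.2}$$
The left side is the semiparametric bound. The number $\kappa_r^2$ is the efficiency of the normal-scores test relative to Student's test under the $r$th source law, and $D_r$ is the negentropy of that law. No regular estimator can improve the right side as a guarantee in terms of negentropies. Root-$n$ consistency and conservative confidence zones require only finite variances and identifiability.

Several ingredients come from earlier work. The dispersion we use is Jaeckel's [12]. Contrasts that combine a determinant with a superadditive scale functional go back to Huber [10] and Pham [20]. For standardized variables, the normal-scores dispersion is an affine function of the squared Wasserstein distance to the normal law. The behavior of that distance under convolution is classical [14, 22], and it was recently proposed as an ICA criterion by Jha, Besserve and Buchholz [13] and by Laplante, Ambroise and Humbert [16]. Our identification step, Proposition 2.2, should therefore be regarded as known in substance.

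Root-$n$ consistency for general sources is also available from criteria with a continuum of test functions [1], and pointwise efficiency from score estimation under stronger regularity conditions [2]. To our knowledge, what is new here is the bound (1.2) for a single fixed score function, the resulting minimaxity, the uniqueness of that score function, and the chi-square bound without smoothness. We do not claim efficiency at each fixed law. All asymptotic statements hold for fixed $p$ and fixed source laws.

Section 2 describes the model and the criterion. Sections 3 and 4 treat testing and estimation. Section 5 proves the uniqueness of normal scores and gives comparisons with standard methods. Appendix A contains results on rank statistics, and Appendix B the remaining proofs.

## 2. The model, non-Gaussianity and normal scores

### 2.1. The model

Let $p\ge2$. Denote by $\mathcal F$ the collection of $p$-tuples of source laws with mean zero and variance one, at most one of which is Gaussian. Let $\mathcal F_1\subset\mathcal F$ consist of those for which each source has an absolutely continuous density $g_r$ with
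$$\mathcal I_r:=\int\varphi_{g_r}^2g_r<\infty,\qquad \varphi_{g_r}:=-g_r'/g_r.$$
After standardization, the class $\mathcal F_{\rm ulan}$ of [11] is contained in $\mathcal F_1$.

Let $\hat W$ be an invertible estimator of $\Lambda^{-1}$. Permute the rows of $\hat W\Lambda$ to maximize the absolute product of the diagonal entries, and divide each row by its diagonal entry. Write the result as $I_p+H$. We call $\hat W$ consistent if $H=o_{\rm P}(1)$, and put $\hat h:=\sqrt n\,H$.

Matrices with zero diagonal are identified with vectors of $\mathbb R^{p(p-1)}$. For $c\in(0,\infty)^p$, define the symmetric matrix $\Gamma(c)$ by
$$(\Gamma(c)h)_{rs}:=c_rh_{rs}+h_{sr},\qquad r\ne s.$$
It is block-diagonal, with blocks $\begin{pmatrix}c_r&1\\1&c_s\end{pmatrix}$. If $c_rc_s>1$ for all $r\neq s$, it is positive definite, and the diagonal entry of its inverse at $(r,s)$ is $(c_r-c_s^{-1})^{-1}$. In these coordinates, the efficient information matrix of [11] is $\Gamma(\mathcal I)$.

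### 2.2. Three measures of non-Gaussianity

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. A standardized variable with quantile function $Q$ can be represented as $T(N)$, where $N$ is standard normal and $T:=Q\circ\Phi$. Since $T$ is monotone, it has a derivative almost everywhere. Set
$$\rho:=\mathrm E[NT(N)],\qquad \kappa:=\mathrm E\Big[\frac1{T'(N)}\Big]=\int_0^1\frac{(\Phi^{-1})'(u)}{Q'(u)}\,du\in(0,\infty].$$
The squared quadratic Wasserstein distance to the normal law is $\mathrm E[(T(N)-N)^2]=2(1-\rho)$. When there is a density $g$, the negentropy is $D:=\int g\log(g/\phi)$.

**Proposition 2.1.** *For every standardized law, $0<\rho\le1$ and $\kappa\rho\ge1$, and $\rho=1$ only at the normal law. If the Fisher information $\mathcal I$ is finite, then $\kappa=\mathrm E[N\varphi_g(T(N))]$ and*
$$1\le\rho^{-2}\le e^{2D}\le\kappa^2\le\mathcal I. \tag{2.1}$$

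These scalar inequalities follow from the classical arguments of [4] and [21]. With operations taken componentwise, put
$$B:=\Gamma(\rho^{-2}),\qquad A:=\Gamma(\kappa/\rho).$$
The proposition shows that $B$ is positive definite on $\mathcal F$, and that $A\succeq B$ on $\mathcal F_1$.

### 2.3. The normal-scores criterion

Let $a(i):=\Phi^{-1}(i/(n+1))$. For $y\in\mathbb R^n$, define
$$s_n(y):=\frac1n\sum_{i=1}^na(i)y_{(i)}=\max_\pi\frac1n\sum_{i=1}^na(\pi_i)y_i,$$
where the maximum is over permutations. This is a seminorm that vanishes exactly on constant vectors. Its population version is $s(Y):=\int_0^1\Phi^{-1}Q_Y$.

For a matrix $W$ with nonzero rows $w_r'$, our criterion is
$$\Psi_n(W):=\frac{|\det W|}{\prod_{r=1}^ps_n(w_r'X_1,\dots,w_r'X_n)}. \tag{2.2}$$
Permuting or rescaling the rows leaves it unchanged.

**Proposition 2.2.** *For sources in $\mathcal F$, the maximizers of $|\det W|/\prod_rs(w_r'Z)$ are exactly the matrices with one nonzero entry in each row and each column.*

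## 3. Hypothesis testing

Consider the null hypothesis that $\Lambda=\Lambda_0$, up to the order and scale of the columns. Standardize each coordinate of the residuals $\Lambda_0^{-1}X_i$ by its sample mean and standard deviation, and call the results $Y_{ir}$. Let $\hat R_{ir}$ be the rank of $Y_{ir}$ within coordinate $r$, with ties broken at random. Define
$$\hat\rho_r:=s_n(Y_{\cdot r}),\qquad \hat\xi_{rs}:=\frac1{\hat\rho_r\sqrt n}\sum_{i=1}^na(\hat R_{ir})Y_{is},\qquad \mathcal Q_n:=\hat\xi'\,\Gamma(\hat\rho^{-2})^{-1}\hat\xi .$$

**Theorem 3.1.** *(i) For sources in $\mathcal F$, $\mathcal Q_n$ is asymptotically $\chi^2_{p(p-1)}$ under the null.*

*(ii) Let the sources be in $\mathcal F_1$, and let $\Lambda=\Lambda_0(I_p+n^{-1/2}h)$, where $h\neq0$ has zero diagonal. Then $\mathcal Q_n$ is asymptotically noncentral $\chi^2_{p(p-1)}$, with noncentrality parameter*
$$h'AB^{-1}Ah\ \ge\ h'Bh\ >\ 0 .$$

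On $\mathcal F_1$, the test thus has nontrivial local power in every direction.

## 4. Point estimation

### 4.1. The normal-scores estimator

We call $\hat W$ a *normal-scores estimator* if it is measurable and

- (a) no change of a single row of $\hat W$ increases $\Psi_n$;
- (b) $\Psi_n(\hat W)/\max\Psi_n\to1$ in probability.

A global maximizer qualifies. One exists whenever the sample is not contained in an affine hyperplane, which has probability tending to one.

The global problem is not convex, but optimizing one row is a linear program over the polytope $\{w:s_n(w'X)\le1\}$. One may cycle through the rows, moving to an optimal vertex whenever this strictly increases $\Psi_n$. The procedure stops after finitely many steps at a matrix satisfying (a). If it starts from a consistent estimator, at any rate, then (b) holds as well, by Proposition 2.2 and Lemma A.1.

**Theorem 4.1.** *Let the sources be in $\mathcal F$, and let $\hat W$ be a normal-scores estimator.*

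*(i) We have $\hat h=O_{\rm P}(1)$. Moreover, there are random vectors $\xi$, converging in law to $\mathcal N(0,B)$, such that*
$$\hat h'B\hat h\le\xi'B^{-1}\xi+o_{\rm P}(1). \tag{4.1}$$

*(ii) If $\kappa_r=\infty$, then $\hat h_{rs}=o_{\rm P}(1)$ for all $s\ne r$.*

*(iii) If the sources are in $\mathcal F_1$, then $\hat h=-A^{-1}\xi+o_{\rm P}(1)$. Hence $\hat h$ is asymptotically $\mathcal N(0,V)$, with $V:=A^{-1}BA^{-1}$.*

Part (ii) covers every source with an atom, as well as uniform and exponential sources.

The right side of (4.1) is asymptotically $\chi^2_{p(p-1)}$, which yields confidence zones. Scale a candidate $\Lambda_0$ so that its residuals have unit sample variances, and compute $H$ from $\hat W\Lambda_0$. Retain the candidate if
$$nH'\Gamma(\hat\rho^{-2})H\le\chi^2_{p(p-1),1-\alpha}.$$
By Slutsky's lemma, the asymptotic coverage is at least $1-\alpha$ at every element of $\mathcal F$. No cross-information coefficient has to be estimated.

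### 4.2. The Chernoff–Savage inequality and minimaxity

Write $V_{rs}$ for the asymptotic variance of $\hat h_{rs}$. The following is our main result.

**Theorem 4.2.** *(i) For sources in $\mathcal F_1$, the inequalities (1.2) hold for all $r\ne s$, and*
$$\Gamma(\mathcal I)^{-1}\preceq V\preceq\Gamma(\rho^{-2})^{-1}. \tag{4.2}$$

*(ii) Fix $d_1,\dots,d_p\ge0$, at most one of them zero. Let $\mathcal G_D$ and $\mathcal G_\rho$ be the subsets of $\mathcal F_1$ defined, respectively, by $D_r\ge d_r$ for all $r$ and by $\rho_r\le e^{-d_r}$ for all $r$. For $\mathcal G$ equal to either class,*
$$\sup_{\mathcal G}V_{rs}=\sup_{\mathcal G}\frac1{\mathcal I_r-\mathcal I_s^{-1}}=\frac1{e^{2d_r}-e^{-2d_s}}.$$
*Furthermore, for every vector $b$,*
$$\sup_{\mathcal G_\rho}b'Vb=\sup_{\mathcal G_\rho}b'\Gamma(\mathcal I)^{-1}b=b'\Gamma(e^{2d})^{-1}b .$$
*All these suprema are approached along scale mixtures of two centered normal laws.*

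These mixtures belong to $\mathcal F_{\rm ulan}$. There, by the convolution theorem, no regular estimator has asymptotic covariance below $\Gamma(\mathcal I)^{-1}$. The normal-scores estimator therefore minimizes the largest asymptotic variance over $\mathcal G$, in the sense of Huber [9]. It does so for all $d$ at once, and estimating the source densities cannot lower this worst case.

## 5. Comparison with other scores

### 5.1. Uniqueness of normal scores

For $K\in L^2(0,1)$ with integral zero, and a density $g$ with finite variance and Fisher information, put
$$\kappa_K(g):=\int_0^1K(u)\,\varphi_g(Q(u))\,du,\qquad\rho_K(g):=\int_0^1K(u)Q(u)\,du .$$
Call $K$ *odd* if $K(1-u)=-K(u)$.

**Theorem 5.1.** *(i) Let $K$ be odd, nondecreasing, square-integrable and not a multiple of $\Phi^{-1}$. If $K$ replaces $\Phi^{-1}$ in (2.2), the global maximizer is inconsistent for some symmetric sources in $\mathcal F_1$.*

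*(ii) Let $\mathcal K$ be a finite-dimensional space of square-integrable scores with integral zero. There is a smooth, positive, non-Gaussian density $g$, equal to $\phi$ outside a compact set, such that*
$$\kappa_K(g)=\rho_K(g)\quad\text{for all }K\in\mathcal K. \tag{5.1}$$
*It can be chosen with variance one if and only if $\Phi^{-1}\notin\mathcal K$. If all elements of $\mathcal K$ are odd, $g$ can also be chosen symmetric.*

For monotone $K$, the proof of Theorem 3.1 shows that pairing $K$-scores with residual values gives the local shift $\kappa_Kh_{rs}+\rho_Kh_{sr}$. If all sources have a unit-variance density satisfying (5.1), this shift vanishes for every skew-symmetric $h$. A finite family of such statistics thus detects all local alternatives throughout $\mathcal F_1$ exactly when its span contains the normal scores.

Part (ii) also applies to the purely rank-based procedures of [11]. Given a target $f$, let $\mathcal K$ be spanned by the functions $\varphi_{f_r}\circ F_r^{-1}$ and $F_r^{-1}$, and give all sources a symmetric density satisfying (5.1). The coefficients (3.3)–(3.4) of [11] then satisfy $\gamma_{rs}(f,g)=\rho_{sr}(f,g)$, so that
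$$\gamma_{rs}(f,g)\gamma_{sr}(f,g)-\rho_{rs}(f,g)\rho_{sr}(f,g)=0.$$
The invertibility of the cross-information matrix, which is implicit in Theorem 4.1 of that paper, is therefore a real restriction for every target.

### 5.2. FastICA, JADE and FOBI

For a nonlinearity $\psi$, put
$$\delta_r:=\mathrm E[\psi'(Z_r)-Z_r\psi(Z_r)],\qquad \nu_r:=\operatorname{Var}\psi(Z_r)-(\mathrm E[Z_r\psi(Z_r)])^2,$$
and let $\lambda_r:=\delta_r^2/(2\nu_r+\delta_r^2)$, with $\lambda_r:=0$ if $\delta_r=0$.

Under the conditions of [18, 19], the asymptotic variances of entries $(r,s)$ and $(s,r)$ of deflation-based, symmetric and squared symmetric FastICA add up to
$$\frac{x^2(2\nu_r+\delta_r^2)+y^2(2\nu_s+\delta_s^2)}{(x\delta_r+y\delta_s)^2},$$
with weights $x,y$ that depend on the method. For $\psi(z)=z^3$, the same holds for JADE, and for FOBI up to an additional nonnegative term. By the Cauchy–Schwarz inequality, all these sums are at least $(\lambda_r+\lambda_s)^{-1}$. The efficiency of our estimator relative to each of these methods is thus at least
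$$\mathrm{ARE}_{rs}:=\frac1{(\lambda_r+\lambda_s)(V_{rs}+V_{sr})}.$$

**Theorem 5.2.** *(i) Let $\psi(z)=z^3$, or let $\psi$ be a nonaffine $C^2$ function with $\psi'$ and $\psi''$ bounded. There is $c_\psi>0$ such that $\mathrm{ARE}_{rs}\ge c_\psi$ for all sources in $\mathcal F_1$ (with finite sixth moments in the cubic case). For some symmetric sources, $\mathrm{ARE}_{rs}=\infty$.*

*(ii) Let $\psi(z)=z^3$. Let source $r$ be the standardized version of $N+\varepsilon v_r(N)$, where $v_r\neq0$ is a fixed odd $C^2$ function with $v_r'$ and $v_r''$ bounded and $\mathrm E[Nv_r(N)]=0$. Then $\lim_{\varepsilon\to0}\mathrm{ARE}_{rs}\in(1,\infty]$.*

Part (i) is a bound of Hodges–Lehmann type [8]; we have not determined the best constant. Part (ii) gives strict dominance over all the fourth-moment methods above along these symmetric approaches to the normal law.

## Appendix A: Normal-scores statistics

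By affine equivariance, we take $\Lambda=I_p$ and $\mu=0$. Write $Z_{ir}=Q_r(U_{ir})$ with independent uniform $U_{ir}$. Let $N_{ir}:=\Phi^{-1}(U_{ir})$, let $R_{ir}$ be the rank of $U_{ir}$ within coordinate $r$, and define
$$\xi_{rs}:=\frac1{\rho_r\sqrt n}\sum_{i=1}^na(R_{ir})Z_{is}.$$

We use two facts from [5], Chapter V. If $K$ is monotone and square-integrable, the step function with values $K(i/(n+1))$ converges to $K$ in $L^2(0,1)$, and $\mathrm E[(K(R_{1r}/(n+1))-K(U_{1r}))^2]\to0$.

**Lemma A.1.** *For sources in $\mathcal F$, $\sup_{|w|=1}|s_n(w'Z)-s(w'Z)|\to0$ almost surely, and $\xi$ converges in law to $\mathcal N(0,B)$.*

*Proof.* For fixed $w$, the empirical quantile function of $w'Z$ converges almost surely in $L^2$, which gives pointwise convergence. The seminorms $w\mapsto s_n(w'Z)$ have Lipschitz constants of order $(n^{-1}\sum_i|Z_i|^2)^{1/2}$, so the convergence is uniform.

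Replacing $a(R_{ir})$ by $N_{ir}$ changes $\xi_{rs}$ by a term with mean square $\rho_r^{-2}\mathrm E[(a(R_{1r})-N_{1r})^2]\to0$. The centered variables $N_rZ_s/\rho_r$ have covariance matrix $B$, and the central limit theorem applies. ∎

Say that a permutation $\pi$ *ranks* $y\in\mathbb R^n$ if $y_i<y_j$ implies $\pi_i<\pi_j$. Let $\partial(y)$ be the convex hull of the vectors $(a(\pi_i))_i$ over these permutations. It is the subdifferential of $ns_n$ at $y$.

In the next two lemmas we fix $r$ and drop it from the notation. Put $\zeta_i:=(Z_{is})_{s\ne r}$. For $h\in\mathbb R^{p-1}$, let $Z(h)$ be the vector with entries $Z_{ir}+h'\zeta_i$. The first lemma replaces asymptotic linearity by a one-sided bound that holds for any law and in a fixed neighborhood of zero.

**Lemma A.2.** *For every $k\in(0,\kappa)$ there is $t_0>0$ such that, with probability tending to one,*
$$\Delta:=\frac1n\sum_{i=1}^n(\alpha_i-a(R_i))\,h'\zeta_i\ \ge\ k(|h|^2-n^{-2})$$
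*for all $|h|\le t_0$ and all $\alpha\in\partial(Z(h))$.*

*Proof.* By linearity, we may assume $\alpha_i=a(\pi_i)$, where $\pi$ ranks $Z(h)$. Put $z_i:=Q(U_i)$ and $b_i:=h'\zeta_i$.

*Step 1: inversions.* Call $(i,j)$ an inversion if $R_i<R_j$ and $\pi_i>\pi_j$. An inversion satisfies $b_i-b_j\ge z_j-z_i\ge0$. Conversely, $(i,j)$ is an inversion whenever $U_i<U_j$ and $b_i-b_j>z_j-z_i$.

Pass from $R$ to $\pi$ by adjacent transpositions, exchanging each inverted pair once and no other pair. If $i$ moves from position $l_{ij}$ to $l_{ij}+1$ when it is exchanged with $j$, then
$$\Delta=\frac1n\sum_{\text{inversions}}\{a(l_{ij}+1)-a(l_{ij})\}(b_i-b_j). \tag{A.1}$$
Every term is nonnegative. This settles the case $|h|\le1/n$, and allows us to discard terms below.

*Step 2: truncation.* Choose $M\ge\sqrt{2\pi}$ such that $\omega:=\min\{(\Phi^{-1})',M\}$ satisfies $\int\omega/Q'>k$. If the source has an atom, the integral is infinite for every $M$. In that case take $M=\sqrt{2\pi}$, which makes $\omega$ constant. In all cases, $\omega$ is uniformly continuous and at least $\sqrt{2\pi}$.

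For $\theta>0$, define
$$m(u):=\mathbf 1\{u<1-\theta\}\,\min\Big\{\frac1\theta,\ \inf_{0<x\le\theta}\frac{x}{Q(u+x)-Q(u)}\Big\}.$$
As $\theta\downarrow0$, this increases to $1/Q'$ almost everywhere. Fix $\theta$ such that $k_1:=\int\omega m>k$. By Step 1,
$$0<x\le\min(\theta^2,b_i-b_j)\ \text{ and }\ 0<U_j-U_i<m(U_i)x\quad\Longrightarrow\quad(i,j)\text{ is an inversion}. \tag{A.2}$$

For $\eta\in(0,1)$ and a unit vector $e$, set
$$y_{ij}(e):=\big(e'(\zeta_i-\zeta_j)-\eta|\zeta_i-\zeta_j|\big)_+\mathbf 1\{|\zeta_i|,|\zeta_j|\le1/\eta\}.$$
As $\eta\to0$, $\mathrm E[y_{12}(e)^2]\to\mathrm E[(e'(\zeta_1-\zeta_2))_+^2]=1$, uniformly in $e$. Fix $\eta$ such that
$$(1-\eta)(1+\eta)^{-2}\big(k_1\inf_e\mathrm E[y_{12}(e)^2]-\eta\big)\ge k. \tag{A.3}$$

*Step 3: score increments.* We claim that $t_0\le\eta\theta^2/2$ can be chosen so that, with probability tending to one,
$$a(l_{ij}+1)-a(l_{ij})\ge(1-\eta)\,\omega(U_i)/n \tag{A.4}$$
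for all $|h|\le t_0$ and all inversions with $|\zeta_i|\le1/\eta$.

By the mean value theorem, the left side is at least $\omega(u)/(n+1)$ for some $u$ between $l_{ij}/(n+1)$ and $(l_{ij}+1)/(n+1)$. This proves the claim if the source has an atom.

Otherwise, note that $|l_{ij}-R_i|$ is at most the number of indices $j'$ inverted with $i$. Each of them satisfies
$$|\zeta_{j'}|>t_0^{-1/2}\qquad\text{or}\qquad|z_{j'}-z_i|\le t_0/\eta+t_0^{1/2}.$$
The distribution function of the source is uniformly continuous. By the Glivenko–Cantelli theorem, the proportion of such indices is therefore bounded, uniformly in $i$, by $o_{\rm P}(1)$ plus a constant that tends to zero with $t_0$. Also $\max_i|R_i/(n+1)-U_i|=o_{\rm P}(1)$. The claim follows from the uniform continuity of $\omega$.

*Step 4: concentration.* Let $e$ range over a finite $\eta$-net of the unit sphere. Let $t$ range over the numbers $t_0(1+\eta)^{-l}$, $l=0,1,\dots$, that are at least $1/(2n)$. For $1/n\le|h|\le t_0$, pick $e$ within $\eta$ of $h/|h|$, and $t$ with $t\le|h|\le(1+\eta)t$.

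If $y_{ij}(e)>0$, then $ty_{ij}(e)\le\min(\theta^2,b_i-b_j)$. Hence (A.1), (A.2) and (A.4) give $\Delta\ge(1-\eta)t^2\,\Xi(e,t)$, where
$$\Xi(e,t):=\frac1{n^2}\sum_{i\ne j}\frac{\omega(U_i)y_{ij}(e)}t\,\mathbf 1\{0<U_j-U_i<t\,m(U_i)y_{ij}(e)\}.$$
The $U_i$ are independent of the $\zeta_i$, so each summand has mean $k_1\mathrm E[y_{12}(e)^2]$.

Each summand is also bounded by $Ct^{-1}\mathbf 1\{|U_j-U_i|\le Ct\}$, with $C$ independent of $n$, $e$ and $t$. Its second moment is thus $O(1/t)$, and its conditional mean given either observation is $O(1)$. Consequently,
$$\operatorname{Var}\Xi(e,t)=O\big(n^{-1}+n^{-2}t^{-1}\big)=O(n^{-1}).$$
There are $O(\log n)$ pairs $(e,t)$. By Chebyshev's inequality, with probability tending to one they all satisfy $\Xi(e,t)\ge k_1\mathrm E[y_{12}(e)^2]-\eta$. Now (A.3) gives $\Delta\ge k|h|^2$. ∎

For smooth sources we use the asymptotic linearity of regression rank statistics [7, 15], in the following form. Suppose that:

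- the errors are i.i.d. with a density $g$ of finite Fisher information;
- $K$ is nondecreasing and square-integrable;
- the centered design vectors $x_i$ satisfy $n^{-1}\sum_ix_ix_i'\to I$ and $\max_i|x_i|=o(\sqrt n)$.

Then, for fixed $h$, adding $n^{-1/2}h'x_i$ to the errors changes $n^{-1/2}\sum_iK(R_i/(n+1))x_i$ by $h\int_0^1K\,(\varphi_g\circ Q)+o_{\rm P}(1)$.

**Lemma A.3.** *For sources in $\mathcal F_1$ and every $C>0$,*
$$S(h,\alpha):=n^{-1/2}\sum_i(\alpha_i-a(R_i))\zeta_i=\kappa h+o_{\rm P}(1),$$
*uniformly in $|h|\le C$ and $\alpha\in\partial(Z(h/\sqrt n))$.*

*Proof.* Centering the $\zeta_i$ changes neither the ranks nor $S$. After centering, they satisfy the design conditions almost surely. Conditioning on them and using Proposition 2.1 gives the result for fixed $h$, and hence on any finite grid.

Take an $\varepsilon^2$-net of the ball of radius $C+1$, with $\varepsilon<1$. Given $(h,\alpha)$, let $e$ be the direction of $S(h,\alpha)-\kappa h$, and let $\tilde h$ be a grid point within $\varepsilon^2$ of $h+\varepsilon e$. Monotonicity of subdifferentials gives $(S(h,\alpha)-S(\tilde h,\tilde\alpha))'(\tilde h-h)\le0$. Therefore
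$$(\varepsilon-\varepsilon^2)\,|S(h,\alpha)-\kappa h|\le\kappa(\varepsilon+\varepsilon^2)^2+o_{\rm P}(1),$$
uniformly. Since $\varepsilon$ is arbitrary, the result follows. ∎

## Appendix B: Proofs

### B.1. Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* The Cauchy–Schwarz inequality gives $\rho\le1$, with equality only if $T(N)=N$. By Fubini's theorem, $\rho=\int\phi\,dT$, which is positive and at least $\mathrm E[T'(N)]$. Either $\kappa=\infty$, or $\kappa\rho\ge\mathrm E[1/T']\,\mathrm E[T']\ge1$.

Now let $\mathcal I<\infty$. The function $g(Q(u))=-\int_0^u\varphi_g\circ Q$ equals $1/Q'(u)$ almost everywhere, and is at most $(\mathcal I\min(u,1-u))^{1/2}$. Integration by parts gives $\kappa=\mathrm E[N\varphi_g(T(N))]\le\mathcal I^{1/2}$.

Finally, $g(T)T'=\phi$ almost everywhere and $\mathrm E[T^2]=1$, so $D=-\mathrm E[\log T'(N)]$. Jensen's inequality yields $\kappa\ge e^D$ and $\rho\ge e^{-D}$. ∎

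*Proof of Proposition 2.2.* For any coupling of $Y$ with a standard normal $N$, we have $\mathrm E[NY]\le s(Y)$. Equality holds only if $Y=Q_Y(\Phi(N))$ almost surely.

Write $Z_j=T_j(N_j)$. Given $w\ne0$, let $c$ be the unit vector in the direction of $(w_j\rho_j)_j$, and take $N=\sum_jc_jN_j$. This gives
$$s(w'Z)\ge\Big(\sum_jw_j^2\rho_j^2\Big)^{1/2}. \tag{B.1}$$

Suppose that equality holds and that, say, $w_1w_2\ne0$. Then $\sum_jw_jT_j(N_j)=F(N)$ for some $F$. Let $\mathrm{He}_k$ be the Hermite polynomials. For $k\ge2$, multiply both sides by $\mathrm{He}_{k-1}(N_1)N_2$ and take expectations:
$$0=c_1^{k-1}c_2\,\mathrm E[F(N)\mathrm{He}_k(N)].$$
Hence $F$ is linear. Conditioning on $N_1$ and on $N_2$ shows that $Z_1$ and $Z_2$ are both Gaussian, which is excluded. So (B.1) is strict unless $w$ has a single nonzero entry.

By Hadamard's inequality and (B.1), $|\det W|\prod_j\rho_j\le\prod_rs(w_r'Z)$. Equality holds exactly for the stated matrices. ∎

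### B.2. Proofs of Theorems 3.1 and 4.1

*Proof of Theorem 3.1.* The law of $\mathcal Q_n$ is unaffected by permuting or rescaling the residual coordinates. Under the null, the randomly tie-broken ranks have the same joint law with the sources as the $R_{ir}$. Lemma A.1 and Slutsky's lemma give (i).

In (ii), the unstandardized residuals are $(I_p+n^{-1/2}h)Z_i$, up to a shift. Put $M_{rs}:=n^{-1}\sum_ia(\hat R_{ir})Z_{is}$. For $s\ne r$, Lemma A.3 gives $\sqrt nM_{rs}=\rho_r\xi_{rs}+\kappa_rh_{rs}+o_{\rm P}(1)$, and Lemma A.1 gives $M_{rr}\to\rho_r$. Thus
$$\rho_r\hat\xi_{rs}=\sqrt nM_{rs}+\sum_th_{st}M_{rt}+o_{\rm P}(1)=\rho_r\xi_{rs}+\kappa_rh_{rs}+\rho_rh_{sr}+o_{\rm P}(1).$$
That is, $\hat\xi=\xi+Ah+o_{\rm P}(1)$. Finally, $A\succeq B\succ0$ implies $AB^{-1}A\succeq A\succeq B$. ∎

*Proof of Theorem 4.1.* By Lemma A.1, $\Psi_n$ converges uniformly to its continuous population version on the compact set of matrices with unit rows. Condition (b) and Proposition 2.2 then give $H=o_{\rm P}(1)$.

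Put $Y_i:=(I_p+H)Z_i$. Adding multiples of the other rows to row $r$ does not change the determinant. By (a), the convex function
$$b\mapsto s_n\Big(Y_{\cdot r}+\sum_{s\ne r}b_sY_{\cdot s}\Big)$$
is therefore minimal at zero. So there is $\alpha_{\cdot r}\in\partial(Y_{\cdot r})$ with $\sum_i\alpha_{ir}Y_{is}=0$ for all $s\ne r$. Also $n^{-1}\sum_i\alpha_{ir}Y_{ir}=s_n(Y_{\cdot r})=\rho_r+o_{\rm P}(1)$.

With $M_{rs}:=n^{-1}\sum_i\alpha_{ir}Z_{is}$, these equations read $M(I_p+H)'=\operatorname{diag}(s_n(Y_{\cdot r}))$. Hence $M_{rs}=-\rho_rH_{sr}+o_{\rm P}(|H|)$ for $r\ne s$. Equivalently,
$$\xi_{rs}+\frac1{\rho_r\sqrt n}\sum_i(\alpha_{ir}-a(R_{ir}))Z_{is}+\hat h_{sr}=o_{\rm P}(|\hat h|). \tag{B.2}$$
Multiply by $\hat h_{rs}$, sum over $r\ne s$, and apply Lemma A.2 to each row of $H$. For any fixed $k_r\in(0,\kappa_r)$, we obtain
$$\hat h'\Gamma(k/\rho)\hat h\le-\xi'\hat h+o_{\rm P}(1+|\hat h|^2). \tag{B.3}$$

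Since $\kappa_r\ge1/\rho_r$, we may choose $k$ so that $\Gamma(k/\rho)=B-\varepsilon I$, for any small $\varepsilon>0$. As $B\succ0$, this proves $\hat h=O_{\rm P}(1)$. Since $\varepsilon$ is arbitrary,
$$\hat h'B\hat h\le-\xi'\hat h+o_{\rm P}(1)\le\tfrac12\hat h'B\hat h+\tfrac12\xi'B^{-1}\xi+o_{\rm P}(1),$$
which gives (4.1).

For (ii), (B.3) implies
$$(k_r/\rho_r)\sum_{s\ne r}\hat h_{rs}^2\le|\xi||\hat h|+|\hat h|^2+o_{\rm P}(1),$$
and $k_r$ may be taken arbitrarily large.

For (iii), Lemma A.3 turns (B.2) into $\xi+A\hat h=o_{\rm P}(1)$. ∎

### B.3. Proof of Theorem 4.2

(i) The vectors $(N_rZ_s/\rho_r)_{r\ne s}$ and $(\varphi_{g_r}(Z_r)Z_s)_{r\ne s}$ have covariance matrices $B$ and $\Gamma(\mathcal I)$, and cross-covariance matrix $A$. Thus $B\succeq A\Gamma(\mathcal I)^{-1}A$, which is the lower bound in (4.2) and gives the first inequality in (1.2). From $B\preceq A$ we get $V\preceq A^{-1}\preceq B^{-1}$.

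For the middle inequality in (1.2), put
$$q:=\kappa_r\kappa_s>1,\qquad x:=\rho_r\rho_s,\qquad y:=\rho_r/\kappa_s.$$
Inverting the $2\times2$ block of $A$ gives
$$V_{rs}=\frac{\kappa_s^2-2\kappa_s\rho_s\rho_r^2+\rho_r^2}{(\kappa_r\kappa_s-\rho_r\rho_s)^2}=\kappa_s^2\,\frac{1-x^2+(x-y)^2}{(q-x)^2}.$$
The inequalities $\kappa_r\rho_r\ge1$ and $\kappa_s\rho_s\ge1$ say that $1/q\le y\le x$. Therefore
$$1-x^2+(x-y)^2\le1-x^2+\frac{(qx-1)^2}{q^2-1}=\frac{(q-x)^2}{q^2-1}.$$
It follows that $V_{rs}\le\kappa_s^2/(q^2-1)=(\kappa_r^2-\kappa_s^{-2})^{-1}$. The last inequality in (1.2) follows from (2.1).

(ii) Part (i) gives the upper bounds, and (2.1) shows that $\mathcal G_\rho\subset\mathcal G_D$. It remains to find elements of $\mathcal G_\rho$ along which $\mathcal I_r\to e^{2d_r}$ for all $r$.

If $d_r=0$, take the normal law. Otherwise, fix $0<\tau<e^{-d_r}$ and take the mixture
$$(1-\varepsilon)\mathcal N(0,\tau^2)+\varepsilon\mathcal N(0,\sigma^2),\qquad(1-\varepsilon)\tau^2+\varepsilon\sigma^2=1.$$
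By convexity of Fisher information, $\mathcal I_r\le\tau^{-2}$. Let $E$ be the event that $Z_r$ is drawn from the second component. For any coupling with a standard normal $N$,
$$\mathrm E[NZ_r]\le\|Z_r\mathbf 1_{E^c}\|_2+\|N\mathbf 1_E\|_2\le\tau+(3\varepsilon)^{1/4}.$$
So $\rho_r\le e^{-d_r}$ for small $\varepsilon$, and then $e^{2d_r}\le\mathcal I_r\le\tau^{-2}$. Let $\tau\uparrow e^{-d_r}$. ∎

### B.4. Proof of Theorem 5.1

(i) Put $s_K(Y):=\int KQ_Y$, which is continuous for the quadratic Wasserstein distance. At the symmetric standardized law with quantile function $K/\|K\|_2$, its value is $\|K\|_2>s_K(N)$. By approximation, some symmetric standardized finite normal mixture $Y_0$ satisfies $s_K(Y_0)>s_K(N)$.

Let $Y_m$ be the standardized sum of $2^m$ independent copies of $Y_0$. By the central limit theorem and the constancy of the variance, $s_K(Y_m)\to s_K(N)$. Hence $s_K(Y_{m+1})<s_K(Y_m)$ for some $m$. This $Y_m$ is a finite normal mixture, and it is not Gaussian.

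Give all sources the law of $Y_m$. Rotating two of them through $\pi/4$ produces two variables distributed as $Y_{m+1}$, and so strictly increases the population criterion. The uniform convergence in Lemma A.1 holds for $K$ with the same proof. The global maximizer therefore stays away from the true unmixing matrices.

(ii) Let $K_1,\dots,K_m$ be a basis of $\mathcal K$, and put $k_j:=K_j\circ\Phi$. Define
$$\mathcal Lv(x):=-v''(x)+xv'(x)+v(x).$$
Since $\mathcal L\mathrm{He}_k=(k+1)\mathrm{He}_k$, truncating polynomials smoothly shows that $\mathcal LC_c^\infty$ is dense in $L^2(\phi)$. We can thus choose $v_1,\dots,v_m\in C_c^\infty$ such that the matrix $(\mathrm E[k_j(N)\mathcal Lv_l(N)])_{j,l}$ is invertible. Choose $v_0\in C_c^\infty$ outside their span.

For small $\theta\in\mathbb R^{m+1}$, the map $T_\theta(x):=x+\sum_l\theta_lv_l(x)$ is an increasing diffeomorphism. The density $g_\theta$ of $T_\theta(N)$ is smooth and positive, equals $\phi$ outside a compact set, and is non-Gaussian for $\theta\ne0$. Its score satisfies
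$$\varphi_{g_\theta}(T_\theta(x))=\frac{x}{T_\theta'(x)}+\frac{T_\theta''(x)}{T_\theta'(x)^2}.$$
The smooth functions $F_j(\theta):=\kappa_{K_j}(g_\theta)-\rho_{K_j}(g_\theta)$ therefore vanish at zero, and
$$\partial_lF_j(0)=-\mathrm E[k_j(N)\mathcal Lv_l(N)].$$
The implicit function theorem provides common zeros with $\theta_0\ne0$.

To impose variance one, add the function $1-\operatorname{Var}T_\theta(N)$. Its derivatives at zero are $-2\mathrm E[Nv_l(N)]=-\mathrm E[N\mathcal Lv_l(N)]$. If $\Phi^{-1}\notin\mathcal K$, the same argument applies with the additional function $k_{m+1}(x):=x$. If $\Phi^{-1}\in\mathcal K$, then (5.1) at variance one gives $\kappa=\rho$, which forces normality by Proposition 2.1.

When the scores are odd, all the $v_l$ may be taken odd, and $g_\theta$ is then symmetric. ∎

### B.5. Proof of Theorem 5.2

(i) Put $w_r:=\|Z_r-N_r\|_2$, so that $w_r^2=2(1-\rho_r)$. By (4.2),
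$$V_{rs}+V_{sr}\le\frac{\rho_r^2+\rho_s^2}{1-\rho_r^2\rho_s^2}\le\frac8{w_r^2+w_s^2}.$$
It suffices to show that $\lambda\le Cw^2$ for each source, with $C$ depending only on $\psi$. Since $\lambda\le1$, we may assume that $w$ is small.

Suppose first that $\psi'$ and $\psi''$ are bounded. As $\delta$ vanishes at the normal law, $|\delta|\le Cw$. As $w\to0$, $\nu$ tends to its value at the normal law, which is positive. Hence $\lambda\le Cw^2$.

In the cubic case, write $m_k:=\mathrm E[Z^k]$, so that $\nu=\mathrm E[(Z^3-m_4Z-m_3)^2]$. As $w\to0$, the Gram matrix of $1,Z,Z^3$ on the event $\{|Z|\le1\}$ tends to a positive definite limit. Thus $\nu\ge c(1+m_3^2+m_4^2)$ for some $c>0$. Since $m_6=\nu+m_3^2+m_4^2$, this gives $m_6+15\le C\nu$. Finally,
$$|\delta|=|\mathrm E[Z^4-N^4]|\le2w\big(\sqrt{m_6}+\sqrt{15}\big)\le Cw\sqrt\nu,$$
and again $\lambda\le Cw^2$.

For the last claim in (i), add to $\phi$ a small, nonzero, even $C_c^\infty$ function that is orthogonal to $1$, $z^2$ and $\psi'(z)-z\psi(z)$ for Lebesgue measure. The result is a standardized, symmetric, non-Gaussian density with finite Fisher information and $\delta=0$. Give all sources this density.

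(ii) Norms are taken in $L^2(\phi)$. The score formula in B.4 shows that the sources are in $\mathcal F_1$ for small $\varepsilon\ne0$. Since $\mathrm E[v_r'(N)]=\mathrm E[Nv_r(N)]=0$,
$$b_r:=\rho_r^{-2}=1+\varepsilon^2\|v_r\|^2,\qquad a_r:=\kappa_r/\rho_r=1+\varepsilon^2(\|v_r\|^2+\|v_r'\|^2)+O(\varepsilon^3).$$
Put $x:=\|v_r\|^2+\|v_s\|^2$ and $y:=\|v_r'\|^2+\|v_s'\|^2$. Then
$$V_{rs}=\frac{(a_s-1)^2+a_s^2(b_r-1)+(b_s-1)}{(a_ra_s-1)^2}\sim\frac{x}{\varepsilon^2(x+y)^2},$$
and the same equivalent holds for $V_{sr}$.

Let $c_r:=\mathrm E[v_r(N)\mathrm{He}_3(N)]/\sqrt6$. Then $\delta_r=-4\sqrt6\,c_r\varepsilon+O(\varepsilon^2)$ and $\nu_r\to6$, so $\lambda_r=8c_r^2\varepsilon^2+o(\varepsilon^2)$. Therefore
$$\mathrm{ARE}_{rs}\to\frac{(x+y)^2}{16\,x\,(c_r^2+c_s^2)}.$$
The Hermite expansions of $v_r$ and $v_s$ contain only degrees $3,5,\dots$, so $y\ge3x$. Moreover $c_r^2+c_s^2<x$, because a nonzero multiple of $\mathrm{He}_3$ has an unbounded derivative. The limit thus exceeds one. ∎
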